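\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\var}{\operatorname{var}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\E}{\mathbb{E}}

\title{Nearly Optimal One-Pass Streaming Algorithms for\\ Euclidean Fair $k$-Center Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair $k$-center clustering is a standard model for summarizing data without over-representing any group. The $n$ input points are split into $m$ groups with quotas. At most $k$ of the points must be chosen within the quotas so as to minimize the largest distance from a point to the chosen set. For one-pass streams in Euclidean space of arbitrary dimension, the best known approximation ratios, due to Lin, Jia, Guo and Chen, are $3.828$ in parameterized time and $4.42$ in polynomial time. We first give a deterministic parameterized streaming algorithm with ratio $1+\sqrt2+\epsilon\approx2.414$. For fixed $\epsilon$, it stores a number of points polynomial in $m$ and $k$. With only $O(mk)$ stored points, we further obtain the ratios $\sqrt2+\sqrt5+\epsilon\approx3.650$ in parameterized time and $2+\sqrt5+\epsilon\approx4.236$ in polynomial time. Finally, we prove that ratio $2.41$ requires $\Omega(\sqrt n)$ bits of memory, so our first ratio is within $0.2\%$ of optimal.
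\end{abstract}

\section{Introduction}

A common way to summarize a dataset is to select a few of its points so that every point has a close representative. This is the $k$-center problem. When the data carry a sensitive attribute, an unconstrained summary may be dominated by one group. Fair $k$-center~\cite{KAM} prevents this by allowing at most $k_l$ centers from the $l$th group.

Large datasets often arrive as streams of high-dimensional vectors. An algorithm must then discard almost every point without knowing whether that point will be needed as a center, or whether it will be far from the final centers. Lin, Jia, Guo and Chen~\cite{LJGC} showed that a well-separated subset of each group limits each of these two losses to about $\sqrt2$ times the optimum. Their parameterized algorithm pays both losses and has ratio $1+2\sqrt2+\epsilon$.

We show that only one of the losses has to be paid. The resulting one-pass ratio $1+\sqrt2+\epsilon$ equals the ratio that~\cite{LJGC} obtains offline, and we prove that it is almost the best possible in one pass.

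\subsection{Related Work}

\paragraph{Offline Fair $k$-Center.}
The problem is a case of matroid center, which has a polynomial-time $3$-approximation~\cite{CLLW}. Jones, Nguyen and Nguyen~\cite{JNN} reached the same ratio faster by a matching argument. In general metrics, a smaller ratio is NP-hard to achieve~\cite{The}.

\paragraph{Streaming Fair $k$-Center.}
In general metrics, Kale~\cite{Kale} obtained the one-pass ratios $7+\epsilon$ by exhaustive search and $17+\epsilon$ in polynomial time. Guo et al.~\cite{GLJC} improved this to $5+\epsilon$. Ratio $3+\epsilon$ is known with two passes~\cite{CKR}, for two groups that arrive one after the other~\cite{GLJC}, and in bounded doubling dimension~\cite{Gan}. The first two of these results use, as we do, the fact that a center arriving after a stored point can be compared with that point directly.

The closest work is~\cite{LJGC}. For Euclidean streams it gives ratio $1+2\sqrt2+\epsilon$ in parameterized time and ratio $3+\sqrt2+\epsilon$ in polynomial time. The latter is quoted there as $4.42$ and improves an earlier $4.464$. To our knowledge these are the best previous bounds in unrestricted dimension.

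\paragraph{High-Dimensional Summaries.}
Our covering routine adapts the growth argument behind coresets for enclosing balls~\cite{BHI} and the blurred ball cover of Agarwal and Sharathkumar~\cite{AS}; see also~\cite{HMV}. Our distance codes are the perceptron covering argument of Zhang~\cite{Zhang}, applied to squared distances. As in~\cite{AS}, our lower bound combines nearly orthogonal vectors with the indexing problem.

\subsection{Our Contribution}

All our algorithms are deterministic and make one pass in arbitrary order. The number of vectors they store does not depend on $n$, the dimension or the aspect ratio. The results are as follows:

\begin{itemize}
\item A parameterized algorithm with ratio $1+\sqrt2+\epsilon$ that stores $(mk/\epsilon)^{O(1/\epsilon^2)}$ vectors (Thm.~\ref{thm:main}). This is our main result.
\item A parameterized algorithm with ratio $\sqrt2+\sqrt5+\epsilon$ that stores $O(mk)$ points for fixed $\epsilon$ (Thm.~\ref{thm:linear}).
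\item A polynomial-time algorithm with ratio $2+\sqrt5+\epsilon$ that stores $O(mk\,\epsilon^{-2}\log^2(1/\epsilon))$ points (Thm.~\ref{thm:poly}).
\item A lower bound of $\Omega(\sqrt n)$ bits for ratio $2.41$, which holds for randomized algorithms with unlimited time and $k=m=6$ (Thm.~\ref{thm:lower}).
\end{itemize}

\begin{center}
\begin{tabular}{llcc}
\toprule
Runtime & Memory for fixed $\epsilon$ & Ratio in~\cite{LJGC} & This paper\\
\midrule
parameterized & $\mathrm{poly}(m,k)$ vectors & $3.828$ & $2.414$\\
parameterized & $O(mk)$ points & $3.828$ & $3.650$\\
polynomial & $O(mk)$ points & $4.42$ & $4.236$\\
unlimited & $o(\sqrt n)$ bits & -- & $2.41$ is impossible\\
\bottomrule
\end{tabular}
\end{center}

The algorithms of~\cite{LJGC} store $O(k)$ points per group for each guess of the optimal radius. Thms.~\ref{thm:linear} and~\ref{thm:poly} thus improve both streaming ratios within the same order of memory for fixed $\epsilon$. Thm.~\ref{thm:main} uses more memory, and the constants in its exponents are very large. Its purpose is to locate the approximation threshold, and we report no experiments.

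\section{Preliminary}

\subsection{Problem Statement}

The input is a stream $S=S_1\cup\dots\cup S_m$ of $n$ points in $\mathbb{R}^d$, each tagged with its group. The quotas $k_1,\dots,k_m$ are known and sum to $k$. A set $C\subseteq S$ is \emph{fair} if $|C\cap S_l|\le k_l$ for all $l$. Its \emph{cost} is $\max_{x\in S}\min_{c\in C}\|x-c\|$. We assume that a nonempty fair set exists, and write $r^*$ for the least cost of a fair set. Closed balls are written $B(c,a)$. Algorithms use unit-cost real arithmetic, and their memory is counted in vectors of $\mathbb{R}^d$. Without loss of generality, $1/\epsilon$ is an integer and is at least $8$.

\begin{definition}
A \emph{test with factor $\rho$} is a one-pass procedure that is given $r>0$. It either rejects or returns a fair set of cost at most $\rho r$, and it never rejects when $r^*\le r$.
\end{definition}

\begin{lemma}\label{lem:guess}
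A test with factor $\rho\le5$ and an offline $\beta$-approximation with $\beta\le3$ together give a one-pass algorithm with ratio $\max\{\rho,\beta\}+O(\epsilon)$. It runs $O(\epsilon^{-1}\log(1/\epsilon))$ copies of the test at a time and stores $O(mk)$ further points. It calls the offline algorithm at most once, on at most $mk$ points.
\end{lemma}

The proof is in Appendix~\ref{app:guess}. The parameterized algorithms use exhaustive search as the offline algorithm, so $\beta=1$. The polynomial-time algorithm uses the $3$-approximation of~\cite{CLLW}. Dividing $\epsilon$ by a constant turns $O(\epsilon)$ into $\epsilon$.

It therefore suffices to design tests, and we scale so that $r=1$. When $r^*\le1$, we fix an optimal set $C^*$ and call the balls $B(c,1)$, $c\in C^*$, the \emph{optimal balls}. We prove size bounds under the assumption $r^*\le1$. Each test rejects as soon as one of these bounds is exceeded, so the memory bounds hold on every input.

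\subsection{Centroids and Separated Sets in Euclidean Space}

For a set $T$ of $t\ge1$ points, let $\bar T$ be its centroid and let $\var(T)=\frac1t\sum_{y\in T}\|y-\bar T\|^2$. Expanding the squares gives, for every $z$,
\begin{align}
\frac1t\sum_{y\in T}\|y-z\|^2&=\|\bar T-z\|^2+\var(T),\label{eq:var}\\
\var(T)&=\frac1{2t^2}\sum_{y,y'\in T}\|y-y'\|^2.\label{eq:pairs}
\end{align}
In particular, $T\subseteq B(z,a)$ implies
\begin{equation}\label{eq:ball}
\|\bar T-z\|^2\le a^2-\var(T).
\end{equation}
Let $H_t=1+\frac12+\dots+\frac1t$. Part (1) of the next lemma is the standard packing bound also used in~\cite{LJGC}.

\begin{lemma}\label{lem:pack}
Let $T=\{y_1,\dots,y_t\}$ lie in a unit ball, with $t\ge2$.
\begin{itemize}
\item[(1)] If all pairwise squared distances are at least $2+\epsilon$, then $t\le1+2/\epsilon$.
\item[(2)] If each $y_i$, $i\ge2$, is farther than $a$ from the centroid of $T_{i-1}=\{y_1,\dots,y_{i-1}\}$, then $a^2(1-H_t/t)<\var(T)\le1$.
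\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{eq:ball}, $\var(T)\le1$. In (1), Eq.~\eqref{eq:pairs} gives $(1-1/t)(2+\epsilon)/2\le1$, which is the claim. For (2), apply~\eqref{eq:var} to $T_{i-1}$ with $z=\bar T_i$ to get
\[
i\var(T_i)=(i-1)\var(T_{i-1})+(1-1/i)\,\|y_i-\bar T_{i-1}\|^2 .
\]
Summing over $i=2,\dots,t$ gives $t\var(T)>a^2(t-H_t)$.
\end{proof}

The next lemma replaces a discarded center by an average over stored points. For a finitely supported distribution $\mu$ and a point $c$, put
\[
\Psi_c(\mu)=\E_{f\sim\mu}\|f-c\|^2+\|\E_{f\sim\mu}f-c\|^2 .
\]

\begin{lemma}\label{lem:psi}
If $\|q-c\|\le1$, then $\E_{f\sim\mu}\|f-q\|^2\le\Psi_c(\mu)+2$.
\end{lemma}

\begin{proof}
The left side equals $\E\|f-c\|^2+2\langle\E f-c,\,c-q\rangle+\|c-q\|^2$. The middle term is at most $\|\E f-c\|^2+\|c-q\|^2$.
\end{proof}

\subsection{Distance Codes}

Recording the approximate distances from a point to each point of a list $Q$ could produce exponentially many different records. In Euclidean space, polynomially many suffice.

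\begin{lemma}\label{lem:code}
Let $Q$ be a finite list of points in $B(o,6)$, and let $0<\eta\le1$. Every $x\in B(o,2)$ can be given a word $\code_\eta(x;o,Q)$, computable in time $O((|Q|+1)d/\eta^2)$, such that:
\begin{itemize}
\item[(1)] at most $(2|Q|+1)^{O(1/\eta^2)}$ different words occur;
\item[(2)] if $x$ and $x'$ have the same word, then $\bigl|\,\|x-z\|^2-\|x'-z\|^2\bigr|\le\eta$ for all $z\in Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\hat x=(x-o,\|x-o\|^2)$ and $\check z=(-2(z-o),1)$. Then $\|\hat x\|^2\le20$, $\|\check z\|^2\le145$, and
\[
\langle\hat x,\check z\rangle=\|x-z\|^2-\|z-o\|^2 .
\]
Start with $v=0$. While some $z\in Q$ has $|\langle\hat x-v,\check z\rangle|>\eta/2$, take the first such $z$ and add $\pm(\eta/290)\check z$ to $v$, with the sign of this inner product. Each step lowers $\|\hat x-v\|^2$ by more than $\eta^2/290-145\eta^2/290^2=\eta^2/580$. So there are at most $11600/\eta^2$ steps.

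The word is the sequence of signs and list positions used, which proves (1). It determines the final $v$. Two points with the same word therefore satisfy $|\langle\hat x-\hat x',\check z\rangle|\le\eta$ for all $z\in Q$, which is (2).
\end{proof}

\section{Parameterized Streaming Algorithms for Euclidean Fair $k$-Center}

In this section, we first build a routine that covers a stream by balls. We use it to obtain the ratio $1+\sqrt2+\epsilon$, and then give the algorithm with linear memory.

The key idea is to use the order of arrival. Suppose each optimal center $c$ has a stored substitute $f$ of the same group within distance about $\sqrt2$. The substitutes have cost about $1+\sqrt2$, and the difficulty is to recognize such a solution after the stream has passed. If a point $x$ arrives after $f$, a distance code records how far $x$ is from $f$. If $x$ arrives before $f$, we leave an \emph{anchor} near $x$ and require every substitute to be about as far from that anchor as the center it replaces. We show that this case costs less than $2.4$. Substitutes depend on the anchors but not on the recorded distances, which keeps the summary polynomial in size.

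\subsection{Covering a Stream by Centroids}

Fix the absolute constants $\delta=10^{-6}$ and $J=1/\delta$, and an integer $h\ge1$ with $H_{h+1}/(h+1)\le\delta/2$.

For $0<a\le\sqrt2$, the routine $\textsc{Cover}(a)$ keeps a list $K$, initially empty. Its \emph{anchors} are the centroids of the nonempty subsets of $K$ of size at most $h$. It handles a point $x$ as follows:
\begin{itemize}
\item[1)] If some anchor is within distance $a$ of $x$, return the first such anchor.
\item[2)] Otherwise, if $|K|\le kh$, append $x$ to $K$ and return $x$, which is now an anchor.
\item[3)] Otherwise, report \emph{full}.
\end{itemize}
Anchors are never removed, and there are at most $A=(kh+2)^h=(2k)^{O(1)}$ of them.

\begin{lemma}\label{lem:cover}
Suppose $r^*\le1$ and $\textsc{Cover}(a)$ is run on points of $S$. If it reports full, then some optimal ball contains a set $T\subseteq K$ with $\var(T)>a^2-\delta$. In particular, $\textsc{Cover}(\sqrt{1+\delta})$ never reports full.
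\end{lemma}

\begin{proof}
When the routine is full, $|K|=kh+1$. So some optimal ball contains a set $T$ of $h+1$ points of $K$. When any of them but the first was appended, the centroid of its predecessors in $T$ was an anchor, and hence was farther than $a$ from it. Lem.~\ref{lem:pack}(2) gives $1\ge\var(T)>a^2(1-\delta/2)\ge a^2-\delta$.
\end{proof}

\subsection{The $(1+\sqrt2+\epsilon)$-Approximation in Streams}

Let $R=1+\sqrt{2+\epsilon}$, and let $a_j=\sqrt{1-(j-1)\delta}$ for $j=0,\dots,J$. Thus $a_0^2=1+\delta$ and $a_J^2=\delta$.

The test keeps one global copy of $\textsc{Cover}(a_0)$, with list $K$ and anchor set $\mathcal{O}$. It also keeps a list $F$ of candidate centers and a collection of \emph{classes}. Both $K$ and $F$ only grow, so each is determined by its current length. Sublists of $\mathcal{O}$ and $F$ are ordered by time of creation, with ties broken in a fixed way.

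\paragraph{Streaming Stage.}
An arriving point $x\in S_l$ goes through four steps.
\begin{itemize}
\item[1)] \textbf{Anchor.} Give $x$ to the global routine and let $o(x)$ be the returned anchor. Reject if the routine reports full.

\item[2)] \textbf{Candidate.} The \emph{key} of $x$ is
\[
\Bigl(l,\ o(x),\ |K|,\ \code_\delta\bigl(x;o(x),\mathcal{O}\cap B(o(x),6)\bigr)\Bigr).
\]
Append $x$ to $F$ unless $F$ has a point with the same key within distance $\sqrt{2+\epsilon}$ of $x$.

\item[3)] \textbf{Class.} Assign $x$ to the class named
\[
\Bigl(o(x),\ |F|,\ \code_\epsilon\bigl(x;o(x),F\cap B(o(x),6)\bigr)\Bigr).
\]
If this class $\gamma$ is new, store $p_\gamma=x$ and $o_\gamma=o(x)$. Let $F_\gamma$ be the current list $F$, and let $Q_\gamma=F_\gamma\cap B(o_\gamma,6)$. Create a tree for $\gamma$ consisting of a root with center $o_\gamma$.

\item[4)] \textbf{Tree.} Send $x$ down the tree of its class, starting at the root. Each node of depth $j<J$ runs its own copy of $\textsc{Cover}(a_{j+1})$ on the points that reach it. If the copy returns an anchor $z$, then $x$ moves to the child with center $z$, which is created if necessary. If the copy reports full, or if the depth is $J$, then $x$ \emph{stops} and the node is marked \emph{terminal}.
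\end{itemize}

For a node $v$ of depth $j$, write $o_v$ for its center and put $a_v=a_j$. By construction, every point of class $\gamma$ that reaches $v$ lies in
\begin{equation}\label{eq:node}
B(o_\gamma,a_0)\cap B(o_v,a_v).
\end{equation}

\paragraph{Post-streaming Stage.}
A candidate $f\in F$ \emph{certifies} a terminal node $v$ of class $\gamma$ if at least one of the following holds:
\begin{itemize}
\item[(a)] $f\in Q_\gamma$ and $\|f-p_\gamma\|^2\le R^2+\epsilon$;
\item[(b)] $\|f-o_v\|+a_v\le R$.
\end{itemize}
Enumerate the fair subsets of $F$. Return one that contains a certifying candidate for every terminal node, and reject if there is none.

\begin{lemma}\label{lem:size}
If $r^*\le1$, then $|F|\le m(2k)^{O(1)}/\epsilon$. The whole summary has size $(mk/\epsilon)^{O(1/\epsilon^2)}$.
\end{lemma}

\begin{proof}
Since $\delta$ is a constant, Lem.~\ref{lem:code} bounds the number of keys by
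\[
m\cdot A\cdot(kh+1)\cdot(2A+1)^{O(1)}=m(2k)^{O(1)} .
\]
Candidates with the same key are more than $\sqrt{2+\epsilon}$ apart. By Lem.~\ref{lem:pack}(1), there are at most $k(1+2/\epsilon)$ of them. This bounds $|F|$.

By Lem.~\ref{lem:code} again, there are at most $A|F|(2|F|+1)^{O(1/\epsilon^2)}$ classes. Each tree has at most $(J+1)A^J=(2k)^{O(1)}$ nodes, and each node stores $(2k)^{O(1)}$ vectors.
\end{proof}

\begin{lemma}\label{lem:sound}
Any returned set has cost at most $1+\sqrt2+\epsilon$.
\end{lemma}

\begin{proof}
Let $x\in S$ stop at node $v$ of class $\gamma$, and let $f$ certify $v$. In case (b), Eq.~\eqref{eq:node} gives $\|x-f\|\le R$. In case (a), $x$ and $p_\gamma$ have the same code with respect to $Q_\gamma$, so $\|x-f\|^2\le R^2+2\epsilon$. Finally,
\[
\sqrt{R^2+2\epsilon}\le R+\frac{\epsilon}{R}\le1+\sqrt2+\frac{\epsilon}{2\sqrt2}+\frac\epsilon2\le1+\sqrt2+\epsilon.\qedhere
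\]
\end{proof}

It remains to show that the test does not reject when $r^*\le1$. We first find, at each terminal node, points of one optimal ball whose variance is nearly as large as the node allows.

\begin{lemma}\label{lem:witness}
Suppose $r^*\le1$. For every terminal node $v$, there are $c\in C^*$ and a nonempty set $T\subseteq B(c,1)$ of points that reached $v$ such that $\var(T)\ge a_v^2-2\delta$.
\end{lemma}

\begin{proof}
If $v$ has depth $J$, then $a_v^2=\delta$, and any single point that stopped at $v$ will do. If $v$ has depth $j<J$, its routine reported full. Lem.~\ref{lem:cover} then gives $\var(T)>a_{j+1}^2-\delta=a_j^2-2\delta$.
\end{proof}

The following geometric lemma handles substitutes that arrive late.

\begin{lemma}\label{lem:geometry}
Let $T\subseteq B(c,1)\cap B(o,a_0)\cap B(z,a)$ be nonempty, with $\var(T)\ge a^2-2\delta$. If $\|f-c\|\le3/2$ and $\|f-o\|^2\le\|c-o\|^2+\delta$, then $\|f-z\|+a<2.4$.
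\end{lemma}

\begin{proof}
Put $w=\bar T$, $\sigma=\sqrt{\var(T)}\le1$ and $s=\sqrt{1-\sigma^2}$. Applying~\eqref{eq:ball} to the three balls gives
\[
\|w-c\|\le s,\qquad \|w-o\|\le s+\sqrt\delta,\qquad \|w-z\|\le\sqrt{2\delta}.
\]
The assumption on the variance also gives $a\le\sigma+\sqrt{2\delta}$. Expanding around $o$,
\begin{align*}
\|f-w\|^2&=\|c-w\|^2+\bigl(\|f-o\|^2-\|c-o\|^2\bigr)-2\langle w-o,\,f-c\rangle\\
&\le s^2+\delta+3(s+\sqrt\delta)\ \le\ 4s+0.0031 .
\end{align*}
Every real $u$ satisfies $u\le\frac27u^2+\frac78$, so $\|f-w\|\le\frac87s+0.876$. Since $\sigma^2+s^2=1$, Cauchy--Schwarz gives $\sigma+\frac87s\le\sqrt{113}/7<1.519$. Therefore
\[
\|f-z\|+a\le\sigma+\tfrac87s+0.876+2\sqrt{2\delta}<1.519+0.876+0.003<2.4.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:complete}
If $r^*\le1$, then some fair subset of $F$ certifies all terminal nodes.
\end{lemma}

\begin{proof}
For $c\in C^*$, let $f(c)=c$ if $c$ was appended to $F$. Otherwise, let $f(c)$ be a candidate that prevented this in Step 2. In both cases, $f(c)$ has the same key as $c$, arrives no later than $c$, and satisfies $\|f(c)-c\|\le\sqrt{2+\epsilon}\le3/2$. The key includes the group, so $\{f(c):c\in C^*\}$ is fair.

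Let $v$ be a terminal node of class $\gamma$. Take $c$ and $T$ from Lem.~\ref{lem:witness}, pick any $y\in T$, and put $f=f(c)$. We show that $f$ certifies $v$.

\emph{Case 1: $f\in F_\gamma$.} We have $\|f-y\|\le\|f-c\|+1\le R$. Hence $\|f-o_\gamma\|\le R+a_0<6$, and so $f\in Q_\gamma$. The points $y$ and $p_\gamma$ have the same code with respect to $Q_\gamma$. Thus $\|f-p_\gamma\|^2\le R^2+\epsilon$, and (a) holds.

\emph{Case 2: $f\notin F_\gamma$.} Then $f$ arrives after $p_\gamma$, and hence so does $c$. So $o_\gamma$ already belongs to $\mathcal{O}$ when the key of $c$ is computed. Moreover,
\[
\|o_\gamma-o(c)\|\le\|o_\gamma-y\|+\|y-c\|+\|c-o(c)\|\le2a_0+1<6 .
\]
Because $f$ and $c$ have the same key, their codes are equal and refer to the same list of anchors. This list contains $o_\gamma$, so Lem.~\ref{lem:code} gives
\[
\|f-o_\gamma\|^2\le\|c-o_\gamma\|^2+\delta .
\]
By~\eqref{eq:node}, Lem.~\ref{lem:geometry} applies with $o=o_\gamma$, $z=o_v$ and $a=a_v$. It gives $\|f-o_v\|+a_v<2.4<R$, and (b) holds.
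\end{proof}

\begin{theorem}\label{thm:main}
Euclidean fair $k$-center has a deterministic one-pass algorithm with approximation ratio $1+\sqrt2+\epsilon$ that stores $(mk/\epsilon)^{O(1/\epsilon^2)}$ vectors. It takes $d\,(mk/\epsilon)^{O(1)}$ time per point and $d\,(mk/\epsilon)^{O(k+1/\epsilon^2)}$ time after the stream.
\end{theorem}

\begin{proof}
By Lems.~\ref{lem:cover}, \ref{lem:size}, \ref{lem:sound} and~\ref{lem:complete}, the procedure is a test with factor $1+\sqrt2+\epsilon$ and the stated memory. Each point requires at most $J+1$ scans of at most $A$ anchors, two codes, one scan of $F$, and one lookup in a search tree of class names. The post-streaming stage checks at most $(|F|+1)^k$ sets against all terminal nodes. Lem.~\ref{lem:guess} completes the proof.
\end{proof}

\subsection{A Parameterized Approximation with Linear Memory}

We next improve on $3.828$ while storing only $O(k)$ points per group. Here a discarded center has many possible substitutes, and one of them is good for all the stored points of its cluster at once. Let $L=(1+2/\epsilon)/\epsilon$. The test has two stages:

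\begin{itemize}
\item[1)] \textbf{Streaming Stage.} Add an arriving point to a set $\Gamma$ if it is farther than $\sqrt{2+\epsilon}$ from every point of $\Gamma$. Separately, keep a set $F_l$ for each group. An arriving $c\in S_l$ is added to $F_l$ unless it has \emph{witnesses}. These are $L$ points of $F_l$ that, for some $j\in\{0,\dots,2/\epsilon\}$, have squared distance less than $(j+1)\epsilon$ from $c$ and pairwise squared distances at least $j\epsilon$.

\item[2)] \textbf{Post-streaming Stage.} Search for a fair subset of $\bigcup_lF_l$ that covers $\Gamma$ within distance $\sqrt{5+3\epsilon}$. Reject if there is none.
\end{itemize}

\begin{lemma}\label{lem:linear}
If $r^*\le1$, then $|\Gamma|\le k(1+2/\epsilon)$ and $|F_l|\le k(1/\epsilon)^{O(1/\epsilon)}$ for all $l$. Moreover, the search succeeds.
\end{lemma}

\begin{proof}
By Lem.~\ref{lem:pack}(1), each optimal ball holds at most $1+2/\epsilon$ points of $\Gamma$.

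Fix an optimal ball and a group $l$. Let $n_j$ be the largest number of points of $F_l$ in the ball with pairwise squared distances at least $j\epsilon$. Take such a set, with $j\le2/\epsilon$. None of its members had witnesses, so each has fewer than $L$ earlier members at squared distance less than $(j+1)\epsilon$. Greedy coloring splits the set into $L$ parts, each with pairwise squared distances at least $(j+1)\epsilon$. Hence $n_j\le Ln_{j+1}$. Lem.~\ref{lem:pack}(1) gives $n_{2/\epsilon+1}\le1+2/\epsilon$, so $n_0\le(1/\epsilon)^{O(1/\epsilon)}$. This bounds $|F_l|$.

For the search, we replace each $c\in C^*$ by a stored point of its group that is within $\sqrt{5+3\epsilon}$ of every point of $\Gamma\cap B(c,1)$. If $c$ is stored, we keep it. Otherwise it has witnesses for some $j$. Let $T$ be any $1/\epsilon$ of them. By~\eqref{eq:pairs}, $\var(T)\ge(1-\epsilon)j\epsilon/2$. By~\eqref{eq:ball} and $j\epsilon\le2$,
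\[
\|\bar T-c\|^2\le(j+1)\epsilon-(1-\epsilon)j\epsilon/2\le1+2\epsilon .
\]
The uniform distribution on $T$ therefore has $\Psi_c\le(2+\epsilon)+(1+2\epsilon)$. By Lem.~\ref{lem:psi}, every $q\in B(c,1)$ is within $\sqrt{5+3\epsilon}$ of some point of $T$.

As $T$ was arbitrary, fewer than $1/\epsilon$ witnesses are too far from any one $q$. At most $1+2/\epsilon$ points $q$ lie in $\Gamma\cap B(c,1)$, so fewer than $L$ witnesses are ruled out in total. Any remaining witness can replace $c$.
\end{proof}

\begin{theorem}\label{thm:linear}
Euclidean fair $k$-center has a deterministic one-pass algorithm with approximation ratio $\sqrt2+\sqrt5+\epsilon$ that stores $mk(1/\epsilon)^{O(1/\epsilon)}$ points. For fixed $\epsilon$, it takes polynomial time per point and $d\,(2m)^{O(k)}$ time after the stream.
\end{theorem}

\begin{proof}
Every point is within $\sqrt{2+\epsilon}$ of $\Gamma$. By Lem.~\ref{lem:linear}, we have a test with factor $\sqrt{2+\epsilon}+\sqrt{5+3\epsilon}$. Witnesses are found by trying all $L$-element subsets of $F_l$. For fixed $\epsilon$, the set $\bigcup_lF_l$ has $O(mk)$ points, and hence $(2m)^{O(k)}$ subsets of size at most $k$. Now apply Lem.~\ref{lem:guess}.
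\end{proof}

\section{Streaming Euclidean Fair $k$-Center in Polynomial Time}

In this section, we keep the matching step of~\cite{JNN,LJGC} and change the rule for discarding points. In~\cite{LJGC}, a point served by a discarded center is within about $1+\sqrt2$ of a stored point of that center's group. Lem.~\ref{lem:psi} lowers this distance to about $\sqrt5$. The test again has two stages:

\begin{itemize}
\item[1)] \textbf{Streaming Stage.} Add an arriving point to a set $\Gamma$ if it is farther than $2$ from every point of $\Gamma$. Separately, keep a set $F_l$ for each group. When $c\in S_l$ arrives, find a distribution $\mu$ on $F_l\cap B(c,2)$ that minimizes $\Psi_c$ up to an additive $\epsilon$. Add $c$ to $F_l$ if $\Psi_c(\mu)>3+2\epsilon$, or if $F_l\cap B(c,2)$ is empty.

\item[2)] \textbf{Post-streaming Stage.} Join $q\in\Gamma$ to group $l$ if some point of $F_l$ is within $\sqrt{5+2\epsilon}$ of $q$. Use maximum flow to assign every $q$ to an adjacent group, with at most $k_l$ points assigned to group $l$. Reject if this is impossible. Otherwise, for each $q$, open such a point of its assigned group.
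\end{itemize}

The function $\Psi_c$ is a convex quadratic on a simplex. The second-order term of its expansion between two distributions is the squared distance between their means, which is at most $16$. For such a function, $t\ge1$ Frank--Wolfe iterations come within $64/(t+2)$ of the minimum~\cite[Thm.~1]{Jaggi}. So $\mu$ is found in $O(1/\epsilon)$ iterations.

\begin{lemma}\label{lem:poly}
If $r^*\le1$, then $|\Gamma|\le k$ and $|F_l|=O(k\epsilon^{-1}\log(1/\epsilon))$ for all $l$. Moreover, the assignment exists.
\end{lemma}

\begin{proof}
Suppose $t\ge2$ points of $F_l$ lie in one optimal ball. Let $c$ be any of them but the first, and let $T$ be the set of its predecessors among them. Then $T\subseteq B(c,2)$. Since $c$ was stored, every distribution on $T$ has $\Psi_c>3+\epsilon$. For the uniform distribution, Eq.~\eqref{eq:var} gives
\[
3+\epsilon<2\|\bar T-c\|^2+\var(T)\le2\|\bar T-c\|^2+1 .
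\]
So $\|\bar T-c\|^2>1+\epsilon/2$. Lem.~\ref{lem:pack}(2) now gives $H_t/t>\epsilon/(2+\epsilon)$, and thus $t=O(\epsilon^{-1}\log(1/\epsilon))$.

Each $q\in\Gamma$ is within distance $1$ of some $c_q\in C^*$. These centers are distinct, because the points of $\Gamma$ are more than $2$ apart. Hence $|\Gamma|\le k$, and assigning $q$ to the group of $c_q$ respects the quotas. If $c_q$ was stored, then $q$ is adjacent to this group. If it was discarded, then $\Psi_{c_q}(\mu)\le3+2\epsilon$ for a distribution $\mu$ on stored points of the group. By Lem.~\ref{lem:psi}, one of these points is within $\sqrt{5+2\epsilon}$ of $q$, so $q$ is again adjacent to the group.
\end{proof}

\begin{theorem}\label{thm:poly}
Euclidean fair $k$-center has a deterministic one-pass algorithm with approximation ratio $2+\sqrt5+\epsilon$ that stores $O(mk\,\epsilon^{-2}\log^2(1/\epsilon))$ points. Its time per point and its time after the stream are polynomial in $d$, $m$, $k$ and $1/\epsilon$.
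\end{theorem}

\begin{proof}
The opened set is fair and covers $\Gamma$ within $\sqrt{5+2\epsilon}$, and every point is within $2$ of $\Gamma$. By Lem.~\ref{lem:poly}, this is a test with factor $2+\sqrt{5+2\epsilon}$. Apply Lem.~\ref{lem:guess} with $\beta=3$.
\end{proof}

\section{A Lower Bound for One-Pass Algorithms}

In this section, we show that the ratio in Thm.~\ref{thm:main} cannot be lowered to $2.41$. As in our algorithms, the centers must be input points and are reported by their coordinates.

The key idea is to hide a chain of optimal centers. Each is one of many similar points, and it is identified only after these points have passed. A chain is needed because each set of similar points must itself be covered, by a center that is also hard to recover.

\paragraph{The Instance.}
Fix $N\ge2$ and indices $J_1,\dots,J_4\in[N]$. For now, let the vectors $e_{t,j}$, for $t\in[4]$ and $j\in[N]$, be orthonormal. Put $g_0=0$ and
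\begin{align*}
A_t&=\{g_{t-1}+e_{t,j}:j\in[N]\}\qquad(t=1,2,3),\\
A_4&=\{g_3+0.03\,e_{3,J_3}+0.9995\,e_{4,j}:j\in[N]\},
\end{align*}
where $g_t$ is the point of $A_t$ with $j=J_t$. Let $X$ consist of the points
\[
x_{ij}=g_4+0.069\,e_{3,J_3}-0.067\,e_{3,i}+0.7366\,e_{4,J_4}-0.6694\,e_{4,j}
\]
for all $i\ne J_3$ and $j\ne J_4$. Let $\omega$ be a further point at distance more than $99$ from all the others. The six groups are $\{g_0\}$, $A_1,\dots,A_4$ and $X\cup\{\omega\}$. They arrive in this order, and each has quota $1$.

\begin{lemma}\label{lem:gap}
The fair set $\{g_0,\dots,g_4,\omega\}$ has cost at most $1$. Every fair set that contains none of $g_1,\dots,g_4$ has squared cost more than $5.8084$.
\end{lemma}

\begin{proof}
We have $0.03^2+0.9995^2<1$, so $A_t\subseteq B(g_{t-1},1)$ for all $t$. We also have $0.069^2+0.067^2+0.7366^2+0.6694^2<1$, so $X\subseteq B(g_4,1)$.

Let $C$ be fair and avoid $g_1,\dots,g_4$. We may assume $\omega\in C$, and then $C\cap X=\emptyset$. Let $i$ and $j$ be the indices of the centers of $C$ in $A_3$ and $A_4$. If one of these centers is absent, use any index other than $J_3$ or $J_4$, respectively. The squared distances from $x_{ij}$ to these two centers are
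\begin{align*}
1.099^2+1.067^2+1.7361^2+0.6694^2&=5.80842957,\\
0.069^2+0.067^2+1.7361^2+1.6689^2&=5.80852042 .
\end{align*}
Next, $\|x_{ij}-g_2\|^2=1.099^2+0.067^2+1.7361^2+0.6694^2>4.67$. Any center in $\{g_0\}\cup A_1\cup A_2$ differs from $g_2$ by a vector orthogonal to $x_{ij}-g_2$ with squared length at least $2$. Its squared distance from $x_{ij}$ therefore exceeds $6.67$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k=m=6$, with all quotas equal to $1$. Consider a randomized one-pass algorithm that, with probability at least $2/3$, outputs a fair set of cost at most $2.41\,r^*$. It needs $\Omega(\sqrt n)$ bits of memory on streams of at most $n$ points in dimension $O(\log n)$.
\end{theorem}

\begin{proof}
We first lower the dimension. Put $\eta=10^{-7}$. Replace the $e_{t,j}$ by $4N$ fixed unit vectors in $\mathbb{R}^D$ whose pairwise inner products are at most $\eta$ in absolute value. By Hoeffding's inequality, random vectors in $\{\pm1/\sqrt D\}^D$ have this property with positive probability for some $D=O(\log N)$. Taking $D$ to be a power of $4$ keeps all coordinates short rationals.

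Next we add one coordinate, so that a point cannot be reconstructed from later input. The $j$th point of $A_t$ receives the value $\eta Z_{t,j}/2^{16}$, where $Z_{t,j}\in[2^{16}]$ is its \emph{label}. The points of $\{g_0\}\cup X$ receive $0$, and $\omega=(0,\dots,0,100)$.

Each point other than $\omega$ is a combination of the $e_{t,j}$ whose coefficients have absolute sum less than $6$. So the two changes alter each squared distance among these points by at most $12^2\eta+\eta^2<0.00002$. By Lem.~\ref{lem:gap}, $(r^*)^2\le1.00002$, while a fair set avoiding $g_1,\dots,g_4$ has squared cost more than $5.80838$. Since $2.41^2\cdot1.00002<5.80838$, a successful output contains some $g_t$ with $t\in[4]$, including its label.

Choose all $J_t$ and $Z_{t,j}$ independently and uniformly, and suppose the algorithm has at most $N$ bits of memory. Fix $t$. Condition on the algorithm's random bits and on all indices and labels except $J_t$ and $Z_t=(Z_{t,j})_{j\in[N]}$. The memory state $M$ just after $A_t$ is then a function of $Z_t$, and the rest of the stream is a function of $J_t$. So the output is a function of $(M,J_t)$. With $H$ denoting entropy in bits,
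\[
H(Z_{t,J_t}\mid M,J_t)=\frac1N\sum_{j=1}^N H(Z_{t,j}\mid M)\ge\frac{H(Z_t)-H(M)}{N}\ge15 .
\]
Use the label of the center reported for group $A_t$ as a guess for $Z_{t,J_t}$, and let $p$ be the probability that it is correct. Fano's inequality gives $15\le1+16(1-p)$, so $p\le1/8$.

A union bound over $t\in[4]$ shows that the algorithm succeeds with probability at most $1/2$, a contradiction. The stream has $\Theta(N^2)$ points, and the theorem follows.
\end{proof}

\section{Conclusion}

We gave a one-pass algorithm for Euclidean fair $k$-center with ratio $1+\sqrt2+\epsilon$ and, for fixed $\epsilon$, memory polynomial in $m$ and $k$. We also showed that ratio $2.41$ needs memory polynomial in the length of the stream. The one-pass threshold thus lies between $2.41$ and $1+\sqrt2<2.4143$, where the best previous upper bound was $3.828$. With $O(mk)$ stored points, we obtained the ratios $3.650$ in parameterized time and $4.236$ in polynomial time. The exact threshold remains open. We also do not know how closely it can be approached with linear memory or in polynomial time.

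\appendix

\section{Removing the Knowledge of $r^*$}\label{app:guess}

We prove Lem.~\ref{lem:guess}. The argument combines the doubling algorithm~\cite{CCFM} with the known method of starting large guesses from a summary~\cite{MK,Guha,Kale}.

\paragraph{A Coarse Summary.}
We keep a number $\lambda$, initially $0$, and sets $N_l\subseteq S_l$, initially empty. They satisfy three invariants:
\begin{itemize}
\item[(1)] $|N_l|\le k$, and the points of $N_l$ are more than $2\lambda$ apart;
\item[(2)] every point of $S_l$ seen so far is within $4\lambda$ of $N_l$;
\item[(3)] $\lambda\le2r^*$.
\end{itemize}
An arriving $x\in S_l$ is added to $N_l$ if it is farther than $2\lambda$ from every point of $N_l$. Suppose this makes $|N_l|=k+1$, and let $\tau$ be the least distance within $N_l$. Two points of $N_l$ share an optimal center, so $2\lambda<\tau\le2r^*$.

Put $\lambda'=\max\{2\lambda,\tau/2\}\le2r^*$, and thin every $N_j$ to a maximal subset with pairwise distances more than $2\lambda'$. Since $2\lambda'\ge\tau$, the set $N_l$ loses a point. Since $4\lambda+2\lambda'\le4\lambda'$, all three invariants hold with $\lambda'$ in place of $\lambda$.

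\paragraph{The Guesses.}
We run one copy of the test for each integer power $r$ of $1+\epsilon$ in $[\lambda/2,\lambda/\epsilon]$. When $\lambda$ rises to $\lambda'$, copies that leave the interval are dropped. Each new value $r$ exceeds $\lambda/\epsilon$. Its copy first reads $\bigcup_lN_l$ as it was before the thinning, and then reads the rest of the stream.

Hence the copy for $r$ sees a set $S^r\subseteq S$ in which every point of $S$ has a point of its own group within $4\epsilon r$. The optimum of $S^r$ is therefore at most $r^*+4\epsilon r$. Any set returned by this copy has cost at most $(\rho+4\epsilon)r$ on $S$.

At the end, we output the set of the smallest guess that did not reject. If there is no such guess, we run the offline algorithm on $\bigcup_lN_l$. By invariant (2), its output has cost at most $\beta(r^*+4\lambda)+4\lambda$ on $S$.

\paragraph{The Ratio.}
If $\lambda=0$ at the end, there are no guesses and the cost is at most $\beta r^*$. Otherwise $r^*>0$. Let $\hat r$ be the least power of $1+\epsilon$ that is at least $r^*/(1-4\epsilon)$. Then $\lambda/2\le\hat r\le(1+O(\epsilon))r^*$.

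If $\hat r\le\lambda/\epsilon$, the copy for $\hat r$ exists and does not reject, so the cost is at most $(\rho+4\epsilon)\hat r$. If $\hat r>\lambda/\epsilon$, every guess is smaller than $\hat r$, so the same bound holds whenever some copy returns a set. If none does, then $\lambda<\epsilon\hat r$ shows that the offline output has cost at most $(\beta+O(\epsilon))r^*$. \qed

\end{document}
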